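\documentclass[aps,pra,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{Threshold of random hypergraph-product codes with large check weight:\\
above the hashing bound at low rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the maximum-likelihood decoding transition for the hypergraph product of two independent random $(\ell,m)$-regular LDPC codes, with independent bit and phase flips and perfect syndromes. The degrees are odd, fixed and sufficiently large, and $\ell/m$ is bounded away from $0$ and $1$. For rate $R$ and check weight $w=\ell+m$, the binary entropy of the critical error rate is $\frac12(1-R)(1+s_w)$, up to an error $o(s_w)+[(1-2p_*)^2+o(1)]^w$. Here $p_*$ is the hashing threshold and $s_w$ is the residual entropy of a length-$w$ repetition code at $p_*$. For $R<0.0188$ the shift is larger than the error term, so these codes are decodable strictly above the hashing bound. We also prove that the transition is discontinuous, without the restriction to low rates.
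\end{abstract}

\maketitle

\section{Introduction}

Hypergraph-product codes~\cite{TZ} combine a finite rate, bounded check weight and growing distance, which makes them candidates for fault tolerance with constant overhead~\cite{Gottesman}. The noise that such a family can tolerate in principle is measured by its maximum-likelihood (ML) threshold. This threshold is a transition point on the Nishimori line of a random-bond Ising model~\cite{DKLP}.

Kovalev, Prabhakar, Dumer and Pryadko~\cite{KPDP} studied these Ising models for products of random regular LDPC codes. They related decodability to a difference of two free energies, the homological difference. For degrees $(3,4)$ they found numerically a minimum-weight threshold near $7\%$ and signs of a discontinuous transition, and they pointed out that their data do not establish a well-defined transition. The rigorous lower bounds on the threshold come from counting clusters~\cite{KP,DKP,KPDP,FGL}. They give $0.7\%$ in that example and tend to zero as the check weight grows.

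The usual benchmark is the hashing bound $R=1-2h(p)$, where $h$ is the binary entropy. Specially designed quantum LDPC codes have recently been shown to approach it from below. Mittal \emph{et al.}~\cite{MSTW} use random concatenation, and Pfister, Sprumont and Z\'emor~\cite{PSZ} reach the analogous erasure limit with asymmetric quantum Tanner codes. It is also known that hashing is not optimal for very noisy channels, where small degenerate inner codes improve on it~\cite{DSS,SS,BL}. Every quantum LDPC code with large distance is degenerate. On the other hand, its syndrome bits are biased, which costs classical LDPC codes part of the capacity~\cite{Gallager}; see Ref.~\cite{DZ} for a related quantum erasure bound. The two effects move the threshold in opposite directions.

Here we compare the two effects for products of two independent random regular codes, at fixed, large, odd degrees. Degeneracy raises the threshold by an explicit amount of order $[4p(1-p)]^{w/2}$, up to a power of $w$. The syndrome bias costs at most $[(1-2p)^2+o(1)]^w$. Degeneracy wins for $p>0.107$, which corresponds to low rates. The plain product, with no concatenation, is then decodable beyond the hashing bound. The gain is exponentially small in $w$, and we claim no record for the channel capacity.

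The main obstacle is that a product code on $N$ qubits has only $O(\sqrt N)$ random edges, too few for the usual union bound over errors. We instead treat whole columns of the error as variables, and follow the free energy as variables are revealed and checks removed. The entropic Freiman--Ruzsa theorem~\cite{GGMT} describes each phase along this path by a subspace, and a strict inequality rules out subspaces of intermediate dimension. From classical coding theory we borrow pinning~\cite{Montanari,CKPZ}, the area theorem~\cite{MMRU}, blowing-up~\cite{AGK}, and first-moment bounds for matrices of bounded width~\cite{MRRSW}.

Section~\ref{sec:bg} fixes notation and lists the results we quote. Section~\ref{sec:res} states the theorems and derives the threshold from the free energy. The remaining proofs are in the Appendices.

\section{Background}\label{sec:bg}

\subsection{Random hypergraph-product codes}

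Fix an interval $[a_-,a_+]\subset(0,1)$. Throughout, $\ell$ and $m$ are odd, $a=\ell/m\in[a_-,a_+]$, and $r=an$. To form a random $(\ell,m)$-regular $r\times n$ matrix, give each row $m$ sockets and each column $\ell$ slots, match sockets to slots uniformly, and reduce multiplicities modulo two. Multiple edges are absent with probability bounded away from zero as $n\to\infty$. Our results therefore also hold for the uniform distribution on matrices with exact row and column weights.

Let $P$ and $Q$ be two independent matrices of this kind. A bit-flip error of the product code is a pair $\be=(A,B)\in\F^{n\times n}\times\F^{r\times r}$, with syndrome
\begin{equation}
S=PA+BQ .
\end{equation}
A \emph{cycle} is a pair $\bc=(X,Y)$ with $PX=YQ$. The stabilizers are the cycles $(MQ,PM)$ with $M\in\F^{n\times r}$, and the generators correspond to $M$ of weight one. Phase flips give the same problem with $P$ and $Q$ interchanged, so we treat only bit flips. Put
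\begin{equation}
N=n^2+r^2,\qquad w=\ell+m,\qquad \rho=\frac{nr}{N}=\frac{a}{1+a^2}.
\end{equation}
With high probability $P$ and $Q$ have full rank (Lemma~\ref{lem:classical}), and the rate is then $R=1-2\rho$. Define $p_*<1/2$, $\beta$ and $\lambda$ by
\begin{equation}
h(p_*)=\rho,\qquad \beta=2\sqrt{p_*(1-p_*)},\qquad \lambda=1-2p_* .
\end{equation}
Thus $p_*$ is the hashing threshold at rate $R$.

Logarithms are binary, and $|\cdot|$ denotes Hamming weight or cardinality. Below, ``with high probability'' (w.h.p.) and $o(\cdot)$ refer to $n\to\infty$ at fixed degrees. We write $o_m(1)$ for a quantity that vanishes when $n\to\infty$ and then $m\to\infty$. Named constants do not depend on $m$ or $n$ unless we say so. The symbol $\lesssim$ means inequality up to $o_m(1)\,r$.

\subsection{ML decoding and the free energy}

Let the bits $e_b$ be independent and equal to one with probability $p$. Set $\xi_b=[p/(1-p)]^{1-2e_b}$ and $\xi^{\bc}=\prod_{b\in\bc}\xi_b=\Pr(\be+\bc)/\Pr(\be)$. Let $Z$ be the sum of $\xi^\bc$ over cycles, and $Z_{\rm st}$ the sum over stabilizers. Up to a common factor these are the two Ising partition functions of Ref.~\cite{KPDP} on the Nishimori line. The homological difference $\log(Z/Z_{\rm st})$ is minus the logarithm of the posterior probability of the true error class. Also $\E\log Z=H(\be|S)$.

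Let $\be'$ be a sample from the posterior distribution of $\be$ given $S$. Our order parameter is
\begin{equation}
D(p)=\E|\be+\be'|/N ,
\end{equation}
so that $1-2D$ is the overlap of two replicas. Estimating $\be$ from $S$ is equivalent to estimating a uniformly random cycle sent through the binary symmetric channel BSC$(p)$. Hence $D$ and the ML failure probability are nondecreasing in $p$.

For a vector $\bc$ of weight $w$ define
\begin{equation}
s_w(p)=\E\log(1+\xi^\bc)=\sum_{k=0}^w\binom wk p^k(1-p)^{w-k}
\log\Bigl[1+\Bigl(\frac p{1-p}\Bigr)^{w-2k}\Bigr],
\end{equation}
and put $s_w=s_w(p_*)$. This is the conditional entropy of a bit sent $w$ times through BSC$(p)$. The term $k=w/2$ and the bound $\log(1+x)\le2\sqrt x$ give
\begin{equation}\label{eq:sw}
\beta^w/\sqrt{2w}\le s_w\le2\beta^w .
\end{equation}
Each term has logarithmic derivative $O(w)$ in $p$. Thus $s_w(p)=[1+o_m(1)]s_w$ whenever $p-p_*$ is exponentially small in $w$.

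\subsection{Results quoted from the literature}\label{sec:tools}

Here $T,T',T''$ are random vectors in $\F^k$.

(T1) For independent vectors, $H(T+T'+T'')+H(T)\le H(T+T')+H(T+T'')$~\cite{KV}.

(T2) Let $d[T;T']=H(T+T')-\frac12H(T)-\frac12H(T')$, evaluated on independent copies. There is a subspace $W$ whose uniform distribution $U_W$ satisfies $d[T;U_W]\le6\,d[T;T']$~\cite[Theorem 1.8]{GGMT}. We have $d[T;U_W]=H(T\bmod W)+\frac12[\dim W-H(T)]$ and $H(T)\le\dim W+H(T\bmod W)$. So both $H(T\bmod W)$ and $|\dim W-H(T)|$ are at most $12\,d[T;T']$.

(T3) For any joint law of $(T,T')$, the average of $d[T;T']$, computed after conditioning on the value of $T+T'$, is at most $3I(T;T')+2H(T+T')-H(T)-H(T')$; see Ref.~\cite{Tao} and \cite[Lemma A.2]{GGMT}.

(T4) Reed--Muller codes with rates at most $1-h(p)-\epsilon$ have bit error probability on BSC$(p)$ tending to zero with the length~\cite{RP}.

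(T5) If $H(T)\ge kh(p)$ and $T'$ is independent Bernoulli$(p)$ noise, then $H(T+T')\ge k\,h(2p(1-p))$~\cite{WZ}.

(T6) For real $g$ on $\F^k$ and $0\le\sigma\le1$, $\sum_y\sigma^{|y|}\hat g(y)^2\le\|g\|_{1+\sigma}^2$, with norms taken in the uniform measure~\cite{ODonnell}.

\section{Analytical bounds}\label{sec:res}

\subsection{Location and order of the transition}

\begin{theorem}\label{th:main}
There is $\delta_*>0$ with the following property. For every $\epsilon>0$ there is $m_0$ such that, for all odd $\ell,m$ with $m\ge m_0$ and $\ell/m\in[a_-,a_+]$, and every fixed $p\in(0,1/2)$, the product of two independent random $(\ell,m)$-regular codes satisfies the following w.h.p. Let $\Delta=\epsilon s_w+(\lambda^2+\epsilon)^w$.

(a) If $h(p)<\rho(1+s_w)-\Delta$, then ML decoding fails with probability at most $e^{-c\sqrt N}$, and $D(p)\le\beta^{w/2}$.

(b) If $h(p)>\rho(1+s_w)+\Delta$, then ML decoding succeeds with probability at most $e^{-cN}$, and $D(p)>\delta_*$.

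Here $c>0$ may depend on $p$, $\ell$ and $m$.
\end{theorem}

Since $\beta^2+\lambda^2=1$, we have $\beta>\lambda^2$ exactly when $\beta>(\sqrt5-1)/2$. This means $p_*>0.10692\ldots$, or $R<0.01886\ldots$. Equation~(\ref{eq:sw}) then gives the following.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, let $R<0.0188$. The decoding transition occurs at $h(p)=\rho+[1+o_m(1)]\rho s_w$. In particular, for large $m$ the codes are decodable at error rates $p$ with $R>1-2h(p)$.
\end{corollary}

An example is $(\ell,m)=(11k,13k)$ with $k$ odd and large, where $R=2/145$.

\begin{theorem}\label{th:jump}
There is $\delta_*>0$ such that, for large $m$ and fixed $p<p'$ within $1/m$ of $p_*$, the following holds w.h.p. If $D(p')\le\delta_*$, then $D(p)\le\beta^{w/2}$, and ML decoding at $p$ fails with probability at most $e^{-c\sqrt N}$. Here $c>0$ may depend on $p$, $p'$, $\ell$ and $m$.
\end{theorem}

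We use the same $\delta_*$ in both theorems. Together they show that any subsequential limit of $D$ jumps from at most $\beta^{w/2}$ to at least $\delta_*$ at a point inside the window of Theorem~\ref{th:main}. Theorem~\ref{th:jump} is proved in Appendix~\ref{app:B}.

\subsection{Two branches of the free energy}

Define a ferromagnetic and a paramagnetic branch,
\begin{equation}
f_{\rm F}(p)=\rho s_w(p)+\beta^{5w/4},\qquad f_{\rm P}(p)=h(p)-\rho+(\lambda^2+\epsilon)^w .
\end{equation}

\begin{theorem}\label{th:free}
For every $\epsilon>0$, large $m$, and fixed $p$ with $|p-p_*|\le1/m$, w.h.p.
\begin{equation}
\max\{\rho s_w(p),\,h(p)-\rho\}\le H(\be|S)/N\le\max\{f_{\rm F}(p),f_{\rm P}(p)\}+o(1).
\end{equation}
\end{theorem}

The lower bounds are immediate. One follows from $H(S)\le\rho N$. For the other, $H(\be|S)$ is at least the entropy of $\be$ given its class. This equals the entropy of a uniform $M$ given $(MQ,PM)+\be$. Conditioning each of the $\rho N$ entries of $M$ on all the others leaves at least $s_w(p)$ per entry. The upper bound is proved in Appendix~\ref{app:C}.

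\subsection{Derivation of the threshold}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $\epsilon$ small. Apply Theorem~\ref{th:free} with $\epsilon/2$, and put $\zeta=(\lambda^2+\epsilon/2)^w$.

(a) Define $p_1<p_2$ by $h(p_2)=\rho(1+s_w)-\zeta$ and $h(p_1)=h(p_2)-\epsilon s_w$. At both points $H(\be|S)/N=[1+o_m(1)]\rho s_w$.

In the channel picture, let $q_b\le1/2$ be the posterior error probability of bit $b$ given all the other outputs, and put $p_b=p+q_b-2pq_b$. The entropy depends on the noise at $b$ only through $\E[h(p)+h(q_b)-h(p_b)]$. Hence
\[
\frac{d}{dp}H(\be|S)=\sum_b\E[h'(p)-(1-2q_b)h'(p_b)]\ge2h'(p)\sum_b\E q_b\ge h'(p)\,ND(p).
\]
Integration gives $\epsilon s_wD(p_1)\le o_m(1)s_w$, so $D(p_1)\le\delta_*$. Theorem~\ref{th:jump} and monotonicity now cover every $p<p_1$.

(b) Define $p_3$ by $h(p_3)=\rho(1+s_w)+\epsilon s_w$. There $f_{\rm P}\ge f_{\rm F}$, so $H(S)\ge N[\rho-\zeta-o(1)]$.

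Let $G(p)\ge H(S)$ be the entropy of the class of $\be$ modulo stabilizers. The parameter $-\ln(1-2p)$ is additive under sums of independent noise, so $G$ is concave in it by (T1). Also $G(p)\ge N[h(p)-\rho]$, which is at least $N(\rho+R/2)$ once $h(p)\ge1-R/2$. Between $p_3$ and that point, concavity gives
\[
G(p)/N\ge\rho-\zeta+c\,[h(p)-h(p_3)]-o(1)
\]
with $c>0$ independent of $m$. In case (b), $h(p)-h(p_3)>(\lambda^2+\epsilon)^w$, which is much larger than $\zeta$. So the mean homological difference, $G(p)-H(S)\ge G(p)-\rho N$, is at least $c'N$ for some $c'=c'(p,\ell,m)>0$.

Flipping one bit of $\be$ changes the homological difference by $O(1)$. By McDiarmid's inequality, the true class has posterior probability at most $2^{-c'N/2}$, except with exponentially small probability. Every decoder therefore succeeds with exponentially small probability. Finally, $D(p)\le\delta_*$ would, by Theorem~\ref{th:jump}, make the code decodable at a smaller error rate that is still in case (b).
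\end{proof}

\section{Conclusion}

At large check weight the free energy of a random hypergraph-product code follows, to exponential accuracy, the larger of two branches. One is the entropy of independently flipped stabilizers. The other is the entropy left by a nearly uniform syndrome. Decoding fails abruptly where they cross, and at low rates the crossing lies beyond the hashing bound.

Our proofs need two independent factors and give no useful value of $m_0$. They do not cover the $(3,4)$ codes of Ref.~\cite{KPDP}, which also use the same matrix twice. For $R>0.0189$ we locate the transition within $[\lambda^2+o_m(1)]^w$ of the hashing point, but we do not determine the sign of the shift. Convergence of the transition point inside its window as $n\to\infty$, temperatures off the Nishimori line, and efficient decoding remain open.

\appendix

\section{Properties of the classical matrices}\label{app:A}

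In the Appendices $|p-p_*|\le1/m$ and $h=h(p)$. Let $A_0\in\F^n$ and $B_0\in\F^r$ be Bernoulli$(p)$ vectors, and $U=PA_0$. For a subspace $W$ write $H_W(T)=H(T\,|\,T\bmod W)$. Put $\mu=1/(1+a^2)$. At $p_*$ we have $nh=\mu r$ and $ah=1-\mu$.

\begin{lemma}\label{lem:classical}
There is $c_0>0$ such that, for every $\epsilon\in(0,1)$ and large $m$, a random $(\ell,m)$-regular $P$ has these properties w.h.p.

(i) $|Px|\ge c_0\min(m|x|,n)$ whenever $|x|\le c_0n$.

(ii) $|yP|\ge c_0\min(m|y|,n)$ for all $y$.

(iii) For any $z\le\kappa n/m$ rows, where $\kappa=\epsilon/(8e)$, at least $(1-\epsilon)mz$ columns have exactly one nonzero entry in those rows.

(iv) Two rows, or two columns, overlap in at most two positions. All weights are within $2$ of their nominal values, and all but $o(n)$ are exact.

(v) Let $P_J$ be the submatrix on any set $J$ of rows, and $\mathcal T$ any Hamming ball around zero with $|\mathcal T|\le2^{|J|-\epsilon n}$. Every coset of $\ker P_J$ has at most $2^{\epsilon n}$ words in $\mathcal T$.

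(vi) $H_W(U)\le\mu\dim W+\epsilon n$ for every subspace $W\subset\F^r$.
\end{lemma}

\begin{proof}
For (iv), the expected number of double edges is $O(1)$, and any fixed subgraph with more edges than vertices occurs with probability $O(1/n)$.

For (iii), expose the $mz$ edges one at a time, and put $\theta=mz/n$. Each edge hits a column already reached with probability at most $2\theta$. So $\epsilon mz/2$ repeats occur with probability at most $(4e\theta/\epsilon)^{\epsilon mz/2}$. There are at most $(em/\theta)^z$ sets of rows. For large $m$ the product is at most $\theta^z$, and these terms sum to $o(1)$. The same argument applies to columns. This also proves (i) and (ii) for weights up to a constant times $n/m$.

For the remaining claims we use a standard comparison. Labels from a fixed finite set are carried across the matching in uniformly random order. They are thus independent samples from their empirical distribution, conditioned on an event of probability $n^{-O(1)}$. We may treat them as independent at the cost of a factor $n^{O(1)}$.

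If $y$ has density $\theta\ge{\rm const}/m$, the entries of $yP$ then equal one independently with probability $[1-(1-2\theta)^\ell]/2$. This is at least a positive constant, because $\ell$ is odd. Chernoff's bound beats the number of such $y$ as long as $\theta$ is below a small constant. For larger $\theta$ the probability is at least $1/2-o_m(1)$. Then $\Pr\{|yP|\le c_0n\}\le2^{-n[1-c_0-h(c_0)-o_m(1)]}$, which beats $2^r$ for small $c_0$. This proves (ii), and the first half of the argument proves (i).

Next let $M$ have $n$ rows, bounded width and rank $d$. Call it $\gamma$-smooth if every nonzero vector in its column span has weight at least $\gamma n$. The comparison and Fourier inversion, with $m$ odd, give
\begin{equation}\label{eq:first}
\Pr\{P_JM=0\}\le n^{O(1)}\,[2^{-d}+(1-2\gamma)^m]^{|J|}.
\end{equation}

For (v), take $d=\lceil3/\epsilon\rceil$ and $h(\gamma)<\epsilon$. From more than $2^{\epsilon n}$ words of a coset we can greedily choose $x_0,\dots,x_d$ so that the columns $x_k+x_0$, $k\ge1$, form a $\gamma$-smooth matrix of rank $d$. By (\ref{eq:first}), the expected number of such choices in $\mathcal T$ is at most $n^{O(1)}|\mathcal T|^{d+1}2^{-(d-1)|J|}\le n^{O(1)}2^{2r-3n}$. The sum over $J$ and $\mathcal T$ is $o(1)$.

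For (vi) we may take $p=p_*$, since changing $p$ by $1/m$ changes the entropies by $o_m(1)n$. Let $k$ be a large power of two, independent of $m$. Let $K$ be a full-rank $s\times k$ check matrix of a Reed--Muller code $C_0$, with $\mu k\le s\le(\mu+\epsilon)k$. We claim that a Bernoulli$(p)$ vector $z\in\F^k$ satisfies
\begin{equation}\label{eq:RM}
H_C(z)\le a\dim(C/C_0)+\epsilon k\qquad\text{for all subspaces }C\supset C_0 .
\end{equation}
The function $H_C(z)-a\dim C$ is supermodular in $C$, so it has a unique largest maximizer. That maximizer is invariant under the affine group, and hence is a Reed--Muller code~\cite{Delsarte}. (Use induction on the degree: derivatives lower it by one, and the linear group acts irreducibly on the terms of top degree.) Reed--Muller codes are nested, with rate gaps tending to zero, and each added dimension adds at most one bit to $H_C(z)$. So for them (T4) gives $H_C(z)\le\max(0,hk-s+d)+\epsilon k$, where $d=\dim(C/C_0)\le s$. By continuity in $p$, one $k$ works for all $a$. Since $hk\le as$, we have $hk-s+d\le ad$, proving (\ref{eq:RM}).

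Now let $A$ be $n\times k$ noise. Call a matrix typical if the empirical law of its rows is within $n^{-1/3}$ of the law of $z$. Fix a typical $A$ and a $d$-dimensional subspace of $\F^s$. By (\ref{eq:RM}) and the method of types, at most $2^{n[ad+\epsilon k+o(1)]}$ typical $A'$ are such that the rows of $M=(A+A')K^T$ span that subspace. If $PM=0$ and (i) holds, then $M$ is $c_0$-smooth. By (\ref{eq:first}), the expected number of typical $A'$ with $M$ smooth and $PM=0$ is at most $2^{n(\epsilon k+1)}$. The inequalities of Markov and Jensen give $H(A|PAK^T)\le n(\epsilon k+3)$ w.h.p.

Given the columns of $PA$ modulo $W$, each of the $s$ columns of $PAK^T$ lies in a known coset of $W$. Thus $kH_W(U)\le n(\epsilon k+3)+s\dim W$ for all $W$ at once. Rescaling $\epsilon$ gives (vi).
\end{proof}

From now on $P$ has these properties, with $\epsilon$ as small as needed. Put $C(W)=\dim W-H_W(U)$.

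\begin{lemma}\label{lem:strict}
There is $c>0$ such that every subspace $W\subset\F^r$ of dimension $d$ satisfies
\[
C(W)\gtrsim(1-\mu)d,\qquad C(W)-aH_W(B_0)\gtrsim c\min(d,r-d).
\]
\end{lemma}

\begin{proof}
The first bound is (vi). For the second, write $W$ as the graph of a linear map $G$ from a set $I$ of $d$ coordinates to the complement $J$. Let $q$ be the rank of $G$.

The coset of $B_0$ is described by $(B_0)_J+G(B_0)_I$. Choose an invertible $q\times q$ submatrix of $G$. By (T5), the corresponding $q$ coordinates have entropy at least $q\,h(2p(1-p))$. Each other coordinate adds at least $h$. Hence $aH_W(B_0)\lesssim(1-\mu)d-c'q$ with $c'>0$.

By (v), $H(U_{J'})\gtrsim nh$ whenever $|J'|\ge(h+2\epsilon)n$. Enlarging $J$ to this size if necessary gives $H(U_J)\gtrsim\min(r-d,\mu r)$. Also $H(U\bmod W)\ge H(U_J)-q$. Therefore
\[
H_W(U)\lesssim\max(0,\mu r-r+d)+q=\mu d-g+q,\qquad g=\min\{\mu d,(1-\mu)(r-d)\}.
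\]
Together with (vi), this gives $C(W)-aH_W(B_0)\gtrsim c'q+\max(0,g-q)\ge\min(c',1)\,g$.
\end{proof}

\begin{lemma}\label{lem:column}
For $\gamma>0$ and $u\in\F^r$, let $\Lambda_u(A_0)$ be the sum of $\Pr(A_0+x)/\Pr(A_0)$ over $x$ with $Px=u$ and $|x|\ge\gamma n$. There are $\tau\in(0,1/2]$ and $c>0$, depending on $\gamma$, such that $\E\Lambda_u^\tau\le e^{-cn}$ for all $u$ and large $m$.
\end{lemma}

\begin{proof}
Since $\Lambda_u\le p^{-n}$, it suffices to show that $\Lambda_u$ is exponentially small except with exponentially small probability. Choose $\theta=1/k$ with $h(p_*+3\theta)<a-\theta$. By (v), each coset of $\ker P$ has at most $2^{\epsilon n}$ words of weight at most $(p+2\theta)n+1$. We choose $\eta$ small in terms of $\gamma$ and $\theta$, and then $\epsilon$ small in terms of $\eta$.

First consider terms with $|A_0+x|\le(p+\theta)n$. Split the coordinates into $k$ nearly equal blocks. Setting $A_0$ to zero on one block shows that $x$ belongs to a list of at most $2^{\epsilon n}$ words, determined by $A_0$ outside that block. Apply Hoeffding's inequality to every word of the list. Except with exponentially small probability, adding $x$ raises the weight in the block by at least $(1-2p)|x_{\rm block}|-\eta n$. Summing over blocks, $|A_0+x|-|A_0|\ge(1-2p)\gamma n/2$. There are at most $2^{\epsilon n}$ such terms, so their sum is exponentially small.

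The other terms sum to $\Pr\{|A'|>(p+\theta)n,\ PA'=U+u\}/\Pr(A_0)$, where $A'$ is independent noise. Let $\pi$ be the law of $U$. The numerator divided by $\pi(U)$ has mean at most $e^{-2\theta^2n}$. Except with probability $6e^{-2\eta^2n}$, the shell of weights $(p\pm\eta)n$ contains $A_0$ and carries at least half of $\pi(U)$. In that case $\pi(U)/\Pr(A_0)\le2^{1+\epsilon n}p^{-2\eta n}\le e^{\theta^2n}$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:jump}}\label{app:B}

Assume that $Q$ also satisfies Lemma~\ref{lem:classical}. Appendix~\ref{app:C} needs the estimates below with some columns of $Q$ deleted.

\begin{lemma}\label{lem:prune}
After decreasing $c_0$, there is $t_0>0$ with the following property. If any $tn\le t_0n$ columns of $Q$ are deleted, one can delete at most $10tn/m$ rows so that the remaining matrix $Q'$ satisfies (ii).
\end{lemma}

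\begin{proof}
Use (iii) with $\epsilon=0.1$. Delete a largest set of $z\le\kappa n/m$ rows that meets at most $0.8mz$ of the remaining columns. Then $0.9mz-tn\le0.8mz$, so $z\le10tn/m\le\kappa n/(2m)$. By maximality, any $z'\le\kappa n/(2m)$ other rows meet at least $0.8mz'$ remaining columns. They therefore meet at least $0.6mz'$ columns exactly once. For heavier $y$, use $|yQ'|\ge|yQ|-t_0n$.
\end{proof}

We work with cycles of the pair $(P,Q')$; for $t=0$ we have $Q'=Q$. Two qubits are adjacent if they share a check. The connected components of a cycle are cycles. Subscripts on matrices denote columns, and superscripts denote rows. Column $j$ of $X$ is \emph{heavy} if $|X_j|\ge c_0n/2$. By (i), $Y$ determines all columns of $X$ that are not heavy.

The usual count of connected clusters costs a factor of order $w$ per qubit. The next lemma reduces this factor to almost one.

\begin{lemma}\label{lem:count}
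For every $\epsilon>0$ there is $\delta_0>0$ such that, for large $m$ and $n$, the connected cycles of weight $z$ through a given qubit with $|X|\le\delta_0N$ have at most $e^{\epsilon z}$ different parts $Y$.
\end{lemma}

\begin{proof}
Let $g=\min(m,n^2/z)$. If $g$ is below any given constant, then $z\ge{\rm const}\cdot N$. In that case count the at most $2^{h(\delta_0)N}$ choices of $X$, which determines $Y$ by (ii). So we may assume that $g$ is large. Implied constants in this proof do not depend on $m$.

We first specify a set $\Omega$ of at most $g^{O(1)}z$ qubits containing the cycle, as in the container method~\cite{Galvin}. If $g<m$, take all qubits. Otherwise, note that by (i), (ii) and (iv) every qubit of the cycle has at least $c_0m/2$ neighbors in it. Take a maximal subset containing the given qubit whose pairwise distances within the cycle are at least three. It has $O(z/m)$ elements and is connected by steps of length at most five. There are $\exp[O(z\log m/m)]$ such sets. Let $\Omega$ be its neighborhood of radius two.

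Next specify the set $I$ of rows with $|Y^i|>n/\sqrt g$ and the set $J$ of heavy columns. We have $|I|\le z\sqrt g/n\le n/\sqrt g$ and $|J|\le2z/(c_0n)$, so there are $e^{o(z)}$ choices.

Fix $\Omega,I,J$. Let $Y$ be uniform among the possibilities, let $X$ be a matching part, and put $V=PX=YQ'$. We bound $H(Y)$ using one fact: random bits indexed by $\Omega$, whose expected sum is at most $u$ with $u\ge z/g$, have entropies summing to $O(u\log g)$.

For $i\notin I$, let $Y^{<i}$ denote the earlier rows outside $I$. Let $\tilde Y^i$ be the sum of two conditionally independent copies of $Y^i$ given $Y^{<i}$. Then $H(Y^i|Y^{<i})\le H(\tilde Y^i)$. Since $2q(1-q)\le h(q)$,
\[
\sum_{i\notin I}\E|\tilde Y^iQ'|\le\sum_j\sum_{i\notin I}H(V^i_j|Y^{<i})\le\sum_jH(V_j)\le\sum_jH(X_j)=O(z\log g).
\]
On the other hand $|\tilde Y^i|\le2n/\sqrt g$, so (ii) gives $|\tilde Y^iQ'|\ge\frac12c_0\sqrt g\,|\tilde Y^i|$. The rows of $Y$ outside $I$ therefore have entropy $O(z\log^2g/\sqrt g)$.

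Condition on these rows, and take two independent copies of $X$. For $j\notin J$, their difference in column $j$ has weight below $c_0n$, and its syndrome is supported on $I$. By (i) its weight is at most $|I|/(c_0m)$. The total over $j\notin J$ is $O(z/\sqrt g)$, so these columns have conditional entropy $O(z\log g/\sqrt g)$.

Only the $|I||J|=O(z/\sqrt g)$ entries of $V$ in $I\times J$ remain unknown, and $V$ determines $Y$. Thus $H(Y)=O(z\log^2g/\sqrt g)$.
\end{proof}

Call a connected cycle \emph{short} if its weight is below $c_0n/2$. Call it \emph{long} if it is not short and $|X|\le\delta_0N$. Let $Z_0$ be the sum of $\xi^\bc$ over all cycles with $|X|\le\delta_0N$.

\begin{lemma}\label{lem:peierls}
There are $\delta_0,c>0$ such that, for large $m$:

(a) $\sum_{\bc\ {\rm long}}\xi^\bc\le e^{-cn}$ with probability at least $1-e^{-cn}$;

(b) $\E\log Z_0\le N[f_{\rm F}(p)+t/m+o(1)]$.
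\end{lemma}

\begin{proof}
(a) Use Lemma~\ref{lem:column} with $\gamma=c_0/2$. Fix $Y$ and the set $J$ of heavy columns. The corresponding cycles of weight $z$ contribute at most
\[
\xi^Y\prod_{j\notin J}\xi^{X_j}\prod_{j\in J}\Lambda_{(YQ')_j}(A_j).
\]
The factors are independent, $\E\xi_b^\tau<1$, and $z\le|Y|+\sum_{j\notin J}|X_j|+n|J|$. So the $\tau$th moment is at most $e^{-c'z}$ for a constant $c'>0$. By Lemma~\ref{lem:count}, at most $Ne^{2\epsilon z}$ pairs $(Y,J)$ occur. Take $\epsilon<c'/4$. Sum over $z\ge c_0n/2$, using subadditivity of $x^\tau$, and apply Markov's inequality.

(b) Decomposition into components gives $Z_0\le\prod(1+\xi^\bc)$, with the product over short and long cycles. By (a), $\E\log Z_0\le\sum_{\bc\ {\rm short}}\E\log(1+\xi^\bc)+O(1)$. Each term is at most $2\beta_p^{|\bc|}$, where $\beta_p=2\sqrt{p(1-p)}$. A short cycle is determined by $Y$, so at most $e^{\epsilon z}$ of weight $z$ pass through a qubit.

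Some short cycles contain a qubit of $Y_v$ for a row $v$ of $Q$ that meets a deleted column. There are at most $\ell tnr$ such qubits, and every cycle has weight at least $c_0m/2$. For small $\epsilon$ these cycles contribute at most $tN/m$.

The other short cycles are cycles of $(P,Q)$, and we claim they are stabilizers. For $x\in\ker Q$, the vector $Xx$ lies in $\ker P$ and has weight below $c_0n$, so it vanishes. Hence $X=MQ$ for some $M$, and then $Y=PM$.

If such a cycle has weight below $3w/2$, then $|M|\le3/c_0$ by (ii). By (iv) its weight is at least $(w-4)|M|-2|M|^2$, which forces $|M|=1$. The generators contribute at most $\rho Ns_w(p)+o(N)$. The rest contribute at most $2N\sum_{z\ge3w/2}(e^\epsilon\beta_p)^z\le\beta^{5w/4}N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jump}]
Let $\delta_*=\delta_0/6$ and $D(p')\le\delta_*$. At noise $p'$, bitwise decoding is wrong on at most $2\delta_*N$ bits for a set of errors of probability at least $1/2$. For any $\theta>0$, the error is within distance $\theta N$ of this set except with exponentially small probability. In the channel picture, decode every word within distance $\theta N$ of the output. This gives a list of at most $2^{h(\theta)N}$ words, one of which is within $2\delta_*N$ of the input.

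Observe the input a second time through BSC$(1/2-\eta)$, and select the list element closest to this observation. If $\theta$ is small in terms of $\eta$ and $\delta_*$, Hoeffding's inequality puts the selected word within $3\delta_*N$ of the input, except with exponentially small probability.

For small $\eta$, both observations can be simulated from one use of BSC$(p)$. Indeed, let $\nu_0,\nu_1$ be their joint laws for the two input bits. On receiving $b$, sample from $[(1-p)\nu_b-p\nu_{1-b}]/(1-2p)$, which is nonnegative because $p<p'$.

Thus at noise $p$ both $\be$ and the posterior sample $\be'$ are within $3\delta_*N$ of a common estimate. So $|\be+\be'|\le\delta_0N$, except with exponentially small probability. Given $\be$, a connected cycle $\bc$ is a component of $\be+\be'$ with probability at most $\min(1,\xi^\bc)$. Lemma~\ref{lem:peierls}(a) excludes long components, and short ones are stabilizers. Posterior sampling therefore fails with probability at most $e^{-c\sqrt N}$, and ML decoding does at least as well. Finally, $\E\min(1,\xi^\bc)\le\beta_p^{|\bc|}$ gives $D(p)\le\sum_{z\ge w-4}(e^\epsilon\beta_p)^z+o(1)\le\beta^{w/2}$.
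\end{proof}

\section{Proof of Theorem~\ref{th:free}}\label{app:C}

\subsection{The interpolating family}

Fix $P$, and average over the matching $\Gamma$ that defines $Q$. Regard the columns $B_v$ as variables. Regard the columns $S_j=U_j+V_j$ as observations, where $U_j=PA_j$ and $V_j=(BQ)_j$. Thus $V_j$ is the sum of the variables in the $\ell$ slots of $j$. We say that a revealed variable is \emph{pinned}.

Let $\cF(i,j)=(\Gamma,B_1,\dots,B_i,S_1,\dots,S_j)$ and $\cE(i,j)=H(B|\cF(i,j))$. The two increments are
\begin{align*}
\chi(i,j)&=\cE(i,j)-\cE(i+1,j)=H(B_r|\cF(i,j)),\\
\varphi(i,j)&=\cE(i,j)-\cE(i,j+1)=H(S_n|\cF(i,j))-H(U).
\end{align*}
Both lie in $[0,r]$ and are nonincreasing in each argument.

Let $\Xi_1,\Xi_2,\dots$ be the variables at independent uniformly random indices, and put $\Sigma_q=\Xi_1+\dots+\Xi_q$. All entropies and posteriors are conditional on $\Gamma$ and on these indices. The vectors $U$ and $B_0$ are independent of everything else. Define
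\[
\omega(i,j)=r-H(U+\Sigma_{\ell-1}|\cF(i,j)).
\]

\begin{lemma}\label{lem:switch}
For $i<r$ and $j\le n-\ell$,
\[
r-H(U)-\varphi(i,j)\le\omega(i+1,j+\ell)+o(r),\qquad rh-\chi(i,j)\le m\,\omega(i+1,j+\ell)+o(r).
\]
\end{lemma}

\begin{proof}
Condition on a given socket of a variable $v$ lying in a given slot of an observation $k$. We claim that the entropy of $S_k$, given the pins, $B_v$, and at most $j$ other observations, is at least $r-\omega(i+1,j+\ell)-o(r)$. By symmetry only the number of other observations matters.

Exchange the sockets in the other $\ell-1$ slots of $k$ with those in uniformly random slots, obtaining $\Gamma'$. Up to $O(1/n)$ in total variation, $\Gamma'$ has the same law as $\Gamma$, and the displaced variables are uniform and independent of $\Gamma'$. The chosen slots are independent of $\Gamma$.

Among $j+\ell-1$ fixed observations other than $k$, at least $j$ are unchanged. So the entropy in question is at least that of $U+\Sigma_{\ell-1}$ given the pins, $B_v$, and these $j+\ell-1$ observations of $\Gamma'$. The latter system is obtained from an unconditioned one with $j+\ell$ observations by discarding one of them: the one containing the marked socket, if it is present. This proves the claim.

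The first inequality follows at once. For the second, a free variable $B_v$ is independent of the pins and of the observations that do not contain it. By the chain rule, $I(B_v;\cF)$ is at most the sum, over observations $k$ containing $v$, of $r-H(S_k|B_v,\cF\setminus S_k)$. Apply the claim to each of the $m$ sockets.
\end{proof}

Every value of $U$ has probability at least $p^n$. So the log-probability of the pins and observations, given $\Gamma$, changes by $O(n)$ if we change one $A_j$ or $B_v$, move one pin, or exchange two sockets. By the usual martingale bound, its variance is $O(n^3)$. Put $L=\lceil n^{3/4}\rceil$.

\begin{lemma}\label{lem:sample}
Fix $q$, and let $\cG$ consist of $\cF(i,j)$ and a bounded number of the $\Xi$'s. For each $q$-tuple $\mathbf v$ of indices, let $K_{\mathbf v}$ be a distribution determined by $\cG$, with $-\log K_{\mathbf v}(B_{\mathbf v})=O(r)$. Then w.h.p. the average of $-\log K_{\mathbf v}(B_{\mathbf v})$ over all $\mathbf v$ is at least $q(1-i/r)\chi(i+2L,j)-o(r)$.
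\end{lemma}

\begin{proof}
Draw $\lfloor L/q\rfloor$ independent tuples. W.h.p. their average is within $o(r)$ of the full average. The product of their distributions $K_{\mathbf v}$ is a distribution. So, except with probability $2^{-r}$, its value at the sample is at most $2^r$ times the true probability of the sample given $\cG$. Minus the logarithm of the true probability has fluctuations $O(n^{3/2})=o(Lr)$. By the chain rule its mean is at least $[1-i/r-o(1)]L\,\chi(i+2L,j)$.
\end{proof}

We follow the path $(i,j)=(T+k\ell,\ n-T'-km)$, $k=0,1,\dots$, with offsets $T,T'\in[n^{0.9},2n^{0.9}]$. The \emph{level} of a point is $t=km/n$; both $i/r$ and $1-j/n$ equal $t+o(1)$. Let $\cF^-$ be $\cF$ without the observations that contain $B_r$. A point is \emph{regular} if

(R1) $\chi$ and $\varphi$ vary by $o(r)$ within distance $3L$ of it, and

(R2) $I(\Xi_1,\dots,\Xi_\ell;\cF\,|\,\cF^-)=o(r)$.

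By monotonicity, the variation in (R1) telescopes when averaged over the offsets, and has mean $O(Lr/n^{0.9})$. Up to $o(r)$, the quantity in (R2) is at most the decrease of $H(\cF|\cF^-)\le mr$ when $i$ increases by $\ell$, so it telescopes too. We can therefore fix offsets for which all but $o(n)$ points of the path are regular.

If $\chi(i,j)-\chi(i+\ell,j)=o(r)$, the joint entropy of $\Xi_1,\dots,\Xi_\ell$ given $\cF$ is within $o(r)$ of the sum of their entropies. Disjoint groups of them then have mutual information $o(r)$. We call this \emph{near independence}. It holds at regular points.

\subsection{Excluding intermediate phases}

\begin{lemma}\label{lem:tri}
(a) For each $c_1>0$, regular points of level at most $1-c_1$ satisfy $\varphi-a\chi\gtrsim0$.

(b) For each $\delta>0$ there is $\eta>0$ such that, for large $m$, every regular point of level at most $1/2$ satisfies
\[
\varphi\le\delta r,\qquad\text{or}\qquad\chi\ge(h-\delta)r,\qquad\text{or}\qquad\varphi-a\chi\ge\eta r .
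\]
\end{lemma}

\begin{proof}
We construct a random subspace $W$ such that
\begin{equation}\label{eq:W}
\varphi\gtrsim\E\,C(W),\qquad\chi\lesssim\E H_W(B_0),\qquad
\dim W\gtrsim(1-t)\chi\ \text{ with probability }1-o_m(1).
\end{equation}

Let $\psi(q)=H(\Sigma_q|\cF)\in[0,r]$. By near independence, $\psi$ is nondecreasing up to $o(r)$ for $q\le\ell$. By the pigeonhole principle some power of two $q$, with $2q<\ell$, has $\psi(2q)-\psi(q)=O(r/\log\ell)$. Put $\Sigma=\Sigma_q$ and $\cG=(\cF,\Sigma_{2q})$. Then $\psi(q+1)\lesssim\psi(q)$ and $I(\Sigma;\cG|\cF)\lesssim0$.

Apply (T3) to the two halves of $\Sigma_{2q}$, conditionally on $\cF$, and then apply (T2). We obtain $W$, determined by $\cG$, with
\[
H(\Sigma\bmod W|\cG)\lesssim0,\qquad\E\dim W\lesssim H(\Sigma|\cG).
\]
For $\Theta=U$ or $\Theta=\Xi_\ell$, the chain rule and near independence give
\begin{align}
H(\Theta+\Sigma|\cF)&\ge H(\Theta\bmod W|\cG,\Sigma)+H(\Sigma|\cG,\Theta,\Sigma\bmod W)\nonumber\\
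&\gtrsim H(\Theta\bmod W|\cG,\Sigma)+H(\Sigma|\cG).\label{eq:chain}
\end{align}

For $\Theta=U$ the right side is $\gtrsim H(U)+\E\,C(W)$. By (R1), Lemma~\ref{lem:switch} and near independence,
\[
\varphi+H(U)\gtrsim H(U+\Sigma_{\ell-1}|\cF)\gtrsim H(U+\Sigma|\cF).
\]
This proves the first claim in (\ref{eq:W}).

For $\Theta=\Xi_\ell$ the left side of (\ref{eq:chain}) is $\psi(q+1)\lesssim H(\Sigma|\cG)$. Hence $H(\Xi_\ell\bmod W|\cG')\lesssim0$, where $\cG'=(\cF,\Xi_1,\dots,\Xi_{2q})$. So for most values of $\cG'$, the posterior entropy of $\Xi_\ell$, averaged over its index, is $\lesssim\dim W$. By Lemma~\ref{lem:sample} applied to the posterior marginals, and (R1), this entropy is w.h.p. at least $(1-t)\chi-o(r)$. This proves the third claim.

For the second claim, write $\chi=I(B_r;B_r+\Sigma|\cF)+H(B_r|B_r+\Sigma,\cF)$. By symmetry, the first term is at most $[\psi(q+1)-\psi(q)+o(r)]/(1-t)\lesssim0$. The variable $B_r$ is independent of $(\cF^-,\Sigma)$, unless its index occurs in $\Sigma$. So (R2) and $I(\Sigma;\cG|\cF)\lesssim0$ give
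\[
H(B_r|B_r+\Sigma,\cF)\lesssim H(B_0|B_0+\Sigma,\cF^-)\lesssim H(B_0|B_0+\Sigma,\cG)\le\E H_W(B_0)+H(\Sigma\bmod W|\cG).
\]
This completes (\ref{eq:W}).

Lemma~\ref{lem:strict} now yields $\varphi-a\chi\gtrsim c\,\E\min(\dim W,r-\dim W)$, which proves (a).

For (b), suppose $\varphi-a\chi<\eta r$ with $\eta\le\delta/2$. If $\chi\le\delta r/2$, then $\varphi\le\delta r$. Otherwise $\dim W\ge\delta r/5$ with probability $1-o_m(1)$, and so $\E(r-\dim W)\lesssim5\eta r/(c\delta)$. Also $C(W)\ge\dim W-nh\gtrsim ahr-(r-\dim W)$. Therefore
\[
a\chi>\varphi-\eta r\gtrsim ahr-\eta r-5\eta r/(c\delta),
\]
which gives $\chi\ge(h-\delta)r$ for small $\eta$.
\end{proof}

\subsection{The ferromagnetic phase}

\begin{lemma}\label{lem:F}
There is $\delta>0$ such that, for large $m$, a regular point of level $t\le t_0/2$ with $\varphi\le\delta r$ has $\cE/N\le f_{\rm F}+o_m(1)\,t+o(1)$.
\end{lemma}

\begin{proof}
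We first show that if $V$ is independent of $U$ and $\iota=I(V;U+V)$ is small, then $H(V)$ is small. Let $V^{(q)}$ be a sum of $q$ independent copies of $V$. By (T1), $H(U+V^{(q)})-H(U)\le q\iota$. For any $k$, some $q\le2^k$ has $H(V^{(2q)})-H(V^{(q)})\le r/k$. Then (T2) gives a subspace $W$ with $H(V)\le\dim W+12r/k$. As in (\ref{eq:chain}), $C(W)\le2^k\iota+24r/k$. The first bound of Lemma~\ref{lem:strict} now gives $H(V)\lesssim{\rm const}\cdot(2^k\iota+r/k)$.

Apply this to the posterior law of $V_j$ given $\cF(i,j-1)$, for which $\iota$ has mean $\varphi+o(r)$. By Markov's inequality, $H(V_j|\cF(i,j-1))\le\theta^2r$, where $\theta$ can be made arbitrarily small by taking $\delta$ small and $m$ large. So with probability at least $1-\theta$, the vector $V_j$ lies in a list $\mathcal L$ of at most $2^{\theta r}$ values. The list is independent of $A_j$.

Let $\be=(A_1,\dots,A_j,B)$. Let $\be'$ be a posterior sample given $\cF(i,j)$, and write $\be+\be'=(X,Y)$. The two errors have the same joint law with the data. So with probability at least $1-2\theta-o(1)$ we have $PX_j\in\mathcal L+\mathcal L$ and $\xi^{X_j}\ge e^{-o(n)}$. Apply Lemma~\ref{lem:column} with $\gamma=\delta_0/8$, and a union bound over $\mathcal L+\mathcal L$. For small $\theta$ this gives $\E|X_j|\le\delta_0n/4$. By symmetry, $\E|X|\le\delta_0N/4$.

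W.h.p. $Q$ satisfies Lemma~\ref{lem:classical}. Pin in addition the variables whose rows are deleted in Lemma~\ref{lem:prune}. This does not increase $\E|X|$, which is twice a sum of posterior variances. Let $1/Z'$ be the new posterior probability of $\be$. Given $\be$ and $\Gamma$, the event $|X|\le\delta_0N$ has probability at most $Z_0/Z'$. Its total probability is at least $3/4$, so $Z'\le2Z_0$ with probability at least $1/2-o(1)$.

The extra pins contain at most $10tN/m+o(N)$ bits. Thus, with probability at least $1/3$,
\[
-\log\Pr(\be|\cF(i,j))\le\log Z_0+10tN/m+o(N).
\]
The left side has mean at least $\cE$ and variance $O(n^3)$. Given $\Gamma$, the variance of $\log Z_0$ is $O(N)$. Lemma~\ref{lem:peierls}(b) completes the proof.
\end{proof}

\subsection{The paramagnetic phase}

\begin{lemma}\label{lem:P}
For every $\epsilon>0$ there are $\delta,t_1>0$ such that, for large $m$, a point of level $t\le t_1/2$ with $\chi\ge(h-\delta)r$ has $\cE/N\le f_{\rm P}+o_m(1)\,t+o(1)$.
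\end{lemma}

\begin{proof}
\emph{Smoothing by $U$.} Let $\lambda_p=1-2p$ and $\sigma=\lambda_p^{2(1-\epsilon_1)m}$, with $\epsilon_1$ small in terms of $\epsilon$. The Fourier coefficient of the law of $U$ at $y$ is $\lambda_p^{|yP|}$. By (ii) and (iii), its square is at most $\sigma^{|y|}+2^{-2\delta_1r}$, for a constant $\delta_1>0$ depending on $\epsilon_1$.

Let $V$ be independent of $U$, with density $g$ relative to the uniform measure. If $g\le2^b$ and $b\le2\delta_1r$, then (T6) gives
\[
r-H(U+V)\le\log\sum_y\lambda_p^{2|yP|}\hat g(y)^2\le\log(\|g\|^2_{1+\sigma}+1)\le2\sigma b+1 .
\]
For general $g$, condition on the integer $\lceil\log\max(1,g(V))\rceil$. Its mean is at most $r-H(V)+2$. Values of probability below $r^{-2}$ contribute $O(1)$. Conditioning on any other value multiplies the density by at most $r^2$. Concavity of entropy gives
\begin{equation}\label{eq:smooth}
r-H(U+V)\le2\sigma[r-H(V)]+r\Pr\{g(V)>2^{\delta_1r}\}+O(\log r).
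\end{equation}

We apply this to the posterior law of $\Sigma_{\ell-1}$ at the points $(i_k,j_k)=(i_0+k\ell,\ j-L+k\ell)$, $0\le k\le2w$. By telescoping, we can choose $i_0\in[i-4L,i-3L]$ so that near independence holds at all of them. By monotonicity, $\chi(i_k+2L,j_k)\ge(h-\delta)r$.

\emph{The tail term.} Choose a constant $q$ with $\log(1+\lambda_p^{q/2})\le\delta_1/4$. For a $q$-tuple of variables with sum $\Theta$, let $\Pi=\Pr(\Theta|\cF)/\Pr(\Theta|\text{pins})$. Apply Lemma~\ref{lem:sample} to the law of the tuple given the pins, reweighted by $\Pi$. Minus the logarithm of the unweighted law averages w.h.p. to $q(1-t)hr+o(r)$. So w.h.p. the average of $\log\Pi$ over all tuples is at most $q\delta r+o(r)$. The negative part of $\log\Pi$ has mean at most one. Hence w.h.p. the fraction of tuples with $\Pi>2^{\delta_1r/4}$ is at most $4q\delta/\delta_1+o(1)$.

Call a tuple bad if $\Pi>2^{\delta_1r/4}$, or an index is repeated, or more than half of its variables are pinned. W.h.p. the bad fraction is at most $4q\delta/\delta_1+(4t_1)^{q/2}+o(1)$. A tuple that is not bad has $\Pr(\Theta|\cF)\le2^{-r+\delta_1r/2}$.

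The sum $\Sigma_{\ell-1}$ contains $\lfloor(\ell-1)/q\rfloor$ disjoint tuples, which are independent given $\Gamma$ and the error. For small enough $\delta$ and $t_1$, all of them are bad with probability at most $4^{-w}+o(1)$. For each tuple, let $\Theta'$ be the sum of the other terms of $\Sigma_{\ell-1}$. By Markov's inequality and near independence, w.h.p.
\[
\Pr(\Sigma_{\ell-1}|\cF)\le2^{o(r)}\Pr(\Theta|\cF,\Theta')\le2^{o(r)}\Pr(\Theta|\cF).
\]
So the tail probability in (\ref{eq:smooth}) has mean at most $4^{-w}+o(1)$.

\emph{The recursion.} Since $1-h((1-x)/2)\le x^2$, we have $r-H(\Sigma_{\ell-1}|\text{pins})\le r(\lambda_p^2+t_1)^{\ell-1}+o(r)$. The observations reduce this entropy by at most $\ell[rh-\chi(i_k+\ell-1,j_k)]$. Put $\omega_k=\omega(i_k,j_k)$. Then (\ref{eq:smooth}) and Lemma~\ref{lem:switch} give
\[
\omega_k\le2\sigma r(\lambda_p^2+t_1)^{\ell-1}+4^{-w}r+2\sigma\ell m\,\omega_{k+1}+o(r).
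\]
For large $m$ we have $2\sigma\ell m\le1/2$. Iterate $2w$ times, and recall that $\lambda^2>0.6$. For small $\epsilon_1$ and $t_1$ this gives $\omega_0\le r(\lambda^2+\epsilon)^w$.

By Lemma~\ref{lem:switch} and the chain rule, $H(S_1,\dots,S_j|B_1,\dots,B_i)\ge jr-n\omega_0-o(N)$. Here the $O(L)$ omitted pins and observations are absorbed in $o(N)$. Finally,
\[
\cE=(r-i)rh+jH(U)-H(S_1,\dots,S_j|B_1,\dots,B_i)\le N[(1-t)(h-\rho)+(\lambda^2+\epsilon)^w+o(1)],
\]
and $h-\rho=o_m(1)$.
\end{proof}

\subsection{End of the proof}

Choose $\delta$ small enough for Lemmas~\ref{lem:F} and~\ref{lem:P}, and take $\eta$ from Lemma~\ref{lem:tri}. Put $t_2=\frac12\min(t_0,t_1,1)$ and $f=\max(f_{\rm F},f_{\rm P})\ge0$. Along the path, consider the excess
\[
\Phi(t)=\cE/N-f-\eta\rho t/2 .
\]
Suppose that $\Phi(0)$ exceeds some $2\zeta>0$ along a sequence $n\to\infty$.

One step of the path changes $\cE$ by $m(\varphi-a\chi)+o(r)$ at a regular point. The irregular points contribute $o(N)$ in total. While $\Phi>\zeta$ and $t\le t_2$, Lemmas~\ref{lem:F} and~\ref{lem:P} exclude the first two cases of Lemma~\ref{lem:tri}(b), for large $m$. In the third case $\cE/N$ grows at rate at least $\eta\rho-o(1)$ in $t$, so $\Phi$ increases. Hence $\Phi$ stays above $\zeta$, and $\cE\ge\eta\rho t_2N/2$ at level $t_2$.

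Now take $c_1=\eta\rho t_2/4$. At level $1-c_1$ at most $c_1r$ variables are free, so $\cE\le c_1N$. By Lemma~\ref{lem:tri}(a), $\cE\le[c_1+o_m(1)]N$ at level $t_2$. This is a contradiction for large $m$, and the required $m$ does not depend on $\zeta$.

The offsets change $\cE$ by $o(N)$, so $\cE(0,n)\le N[f+o(1)]$. We have $H(\be|S)=H(B|S)+nH(A_0|U)$. By (i) and Lemma~\ref{lem:column} with $\gamma=c_0$, $H(A_0|U)=\E\log(1+\Lambda_0)=o(1)$. This proves the upper bound on average over $Q$. Exchanging two sockets changes $H(\be|S)$ by $O(n)$, so the bound also holds w.h.p.\qed

\begin{thebibliography}{99}
\bibitem{TZ} J.-P. Tillich and G. Z\'emor, IEEE Trans. Inf. Theory \textbf{60}, 1193 (2014).
\bibitem{Gottesman} D. Gottesman, Quantum Inf. Comput. \textbf{14}, 1338 (2014).
\bibitem{DKLP} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, J. Math. Phys. \textbf{43}, 4452 (2002).
\bibitem{KPDP} A. A. Kovalev, S. Prabhakar, I. Dumer, and L. P. Pryadko, \emph{Numerical and analytical bounds on threshold error rates for hypergraph-product codes}, arXiv:1804.01950.
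\bibitem{KP} A. A. Kovalev and L. P. Pryadko, Phys. Rev. A \textbf{87}, 020304(R) (2013).
\bibitem{DKP} I. Dumer, A. A. Kovalev, and L. P. Pryadko, Phys. Rev. Lett. \textbf{115}, 050502 (2015).
\bibitem{FGL} O. Fawzi, A. Grospellier, and A. Leverrier, \emph{Efficient decoding of random errors for quantum expander codes}, arXiv:1711.08351.
\bibitem{MSTW} T. Mittal, S. Srivastava, M. Tulsiani, and M. Wootters, \emph{Random quantum LDPC codes approaching the Gilbert--Varshamov bound}, arXiv:2610.02648.
\bibitem{PSZ} H. D. Pfister, O. Sprumont, and G. Z\'emor, \emph{Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels}, arXiv:2611.14087.
\bibitem{DSS} D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, Phys. Rev. A \textbf{57}, 830 (1998).
\bibitem{SS} G. Smith and J. A. Smolin, Phys. Rev. Lett. \textbf{98}, 030501 (2007).
\bibitem{BL} S. Bhalerao and F. Leditzky, \emph{Improving quantum communication rates with permutation-invariant codes}, arXiv:2508.09978.
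\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes} (MIT Press, 1963).
\bibitem{DZ} N. Delfosse and G. Z\'emor, Quantum Inf. Comput. \textbf{13}, 793 (2013).
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, \emph{On a conjecture of Marton}, Ann. of Math. \textbf{201}, 515 (2025); arXiv:2311.05762.
\bibitem{Montanari} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a, Adv. Math. \textbf{333}, 694 (2018).
\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, IEEE Trans. Inf. Theory \textbf{55}, 4793 (2009).
\bibitem{AGK} R. Ahlswede, P. G\'acs, and J. K\"orner, Z. Wahrsch. Verw. Gebiete \textbf{34}, 157 (1976).
\bibitem{MRRSW} J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, \emph{LDPC codes achieve list decoding capacity}, Proc. FOCS (2020).
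\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, Ann. Probab. \textbf{11}, 457 (1983).
\bibitem{Tao} T. Tao, Combin. Probab. Comput. \textbf{19}, 603 (2010).
\bibitem{RP} G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory \textbf{70}, 920 (2024).
\bibitem{WZ} A. D. Wyner and J. Ziv, IEEE Trans. Inf. Theory \textbf{19}, 769 (1973).
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chap.~9.
\bibitem{Delsarte} P. Delsarte, IEEE Trans. Inf. Theory \textbf{16}, 760 (1970).
\bibitem{Galvin} D. Galvin, \emph{Independent sets in the discrete hypercube}, arXiv:1901.01991 (an exposition of Sapozhenko's method).
\end{thebibliography}

\end{document}
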